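# Learning Threshold Circuits from Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier-based learning algorithms usually need independent input bits. Kanade and Mossel (2015) asked whether this theory extends to correlated features. They proposed learning from a labeled trajectory of the Glauber dynamics of a Markov random field, and learned juntas in that model.

We study the model for fields of bounded degree that are *locally smooth* in the sense of Awasthi, Feldman and Kanade. The learner makes no queries. We prove:

(i) Above a constant temperature, depth-two threshold circuits with polynomial top weights are learnable in polynomial time. Halfspaces, parities and decision trees are agnostically learnable in polynomial time.

(ii) Under a modified log-Sobolev inequality, and hence throughout the uniqueness regime of the Ising model, the same holds in time $n^{O(\log\log n)}$.

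(iii) At every temperature, every parity with correlation $\gamma$ can be located up to $O(\log(1/\gamma))$ variables in polynomial time.

## 1 Introduction

Many of the strongest learning algorithms search for a simple function that is slightly correlated with the target. With membership queries and uniform inputs, the algorithm of Kushilevitz and Mansour [KM93] finds all such parities. Jackson [Jac97] used it to learn DNF formulas and thresholds of parities. These algorithms need the learner to choose its examples, and they need the bits to be independent, so that some can be redrawn while the rest stay fixed.

**Learning from a Trajectory**: Bshouty et al. [BMOS05] removed the first requirement for DNF formulas, by learning from a uniform random walk. Kanade and Mossel [KM15] asked whether the second can be removed as well. In their model the inputs follow a Markov random field, and the learner watches the labeled states of its Glauber dynamics. We answer their question for depth-two threshold circuits and for agnostic learning at high temperature.

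**Our Results**: A *threshold circuit of weight $W$* is a function $\mathrm{sign}(\sum_j w_jb_j)$. The $w_j$ are integers with $\sum_j|w_j|\le W$, and the sum is never zero. Each $\pm1$-valued gate $b_j$ is a parity or a halfspace with arbitrary weights. For example, an intersection of $k$ halfspaces has weight at most $2k$.

A *$(\Delta,\alpha)$-field* is a locally $\alpha$-smooth Markov random field of degree at most $\Delta$. Section 2 gives the precise definitions. We treat $\Delta,\alpha$ as constants. Running times below omit a factor $\mathrm{polylog}(1/\delta)$, where $\delta$ is the failure probability.

**Theorem 1.1.** *For every $\Delta$ there is $\beta_0>0$ such that the following hold under every $\beta_0$-weak $(\Delta,\alpha)$-field, given a labeled Glauber trajectory.*

1. *Threshold circuits of weight $W$ are learnable to error $\epsilon$ in time $\mathrm{poly}(nW/\epsilon)$.*
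2. *For an arbitrary Boolean target, one can find in time $\mathrm{poly}(nW/\epsilon)$ a hypothesis whose error exceeds that of the best halfspace, parity or $W$-leaf decision tree by at most $\epsilon$.*

This covers Ising models on all graphs of degree $\Delta$, including expanders, with bounded external fields and couplings of size at most $\beta_0/\Delta$. We know of no earlier polynomial-time algorithm for threshold circuits or agnostic halfspaces under these distributions, even with membership queries.

**Theorem 1.2.** *Under every $\lambda$-mixing $(\Delta,\alpha)$-field, with $\lambda>0$ constant, both tasks can be done in time $(nW/\epsilon)^{O(\log\log(nW/\epsilon))}$.*

**Theorem 1.3.** *Under every $(\Delta,\alpha)$-field, given independent stationary trajectories labeled by $f$, one can compute a list of sets in time $\mathrm{poly}(n/\gamma)$. Each $S$ with $|\mathbb E[f\chi_S]|\ge\gamma$ is, with probability $1-\delta$, within Hamming distance $O(\log(1/\gamma))$ of a listed set. Thresholds of parities of weight $W$ are learnable in time $n^{O(\log(W/\epsilon))}$.*

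The learners are improper. The exponents are very large constants, which we have not tried to optimize.

**Techniques**: Our method resembles one of Awasthi, Feldman and Kanade [AFK13], whose notion of local smoothness we use. Labels at nearby points determine a derivative $f_S$ of the target. They grow $S$ one variable at a time, and keep it as long as $f_S$ passes a test of its size. Local smoothness ensures that the nearby points have comparable probability. Their main difficulty is that too many sets may pass the test.

We grow *linear combinations* of derivatives, one step of the trajectory at a time, and keep an orthonormal family that passes an $L_2$ test. Local smoothness gives a Bessel inequality, so the family stays small even when the bits are dependent.

We use this family to search for a *phase* $e^{\mathrm i\theta\cdot x}$ correlated with the target. Parities and halfspaces are combinations of phases with small total weight. The search has two stages.

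- If the current estimate of $\theta$ has squared error $m$, we watch the dynamics for time about $\log(1/\gamma)/m$ and halve the error. This works at every temperature.
- Once the error is logarithmic, we view the remaining phase as a small complex external field. Its effect can be reproduced by reweighting trajectories. Only this stage needs mixing.

**Related work**: For the uniform walk, [BMOS05] left thresholds of parities open. Roch [Roc07] learned them from a cyclic walk, and Jackson and Wimmer [JW14] gave a quasi-polynomial algorithm for the standard walk. That problem is the case of Theorem 1.1 with no interactions. With queries and uniform inputs, there are algorithms for functions of few halfspaces [GKM12] and for agnostic DNF learning [Ghe26].

For correlated inputs, there are algorithms for juntas under randomly perturbed fields [CK25], and for DNF with queries under certain tree networks [HK25]. Low-degree methods learn $\mathsf{AC}^0$ in quasi-polynomial time under various graphical models [CGMV26, FYYZ26]. They do not apply to large parities.

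Several of our tools have precedents. Growing sets under an $L_2$ test also appears in the Bounded Sieve [BF02, BMOS05]. Repeated projection to a small subspace is the tensor-train method [Ose11]. It was used for mixtures in [LL22] and for agnostic quantum state learning in [B+24], which also prunes covers by a Gram matrix argument. Our Gaussian rounding is in the spirit of [BKS15]. Weighted coefficient norms for Glauber dynamics go back to [HS76], and our high-temperature reweighting is a Doob transform. The boosting step follows [KK09, Fel12].

**Organization**: Section 2 fixes the model. Section 3 presents the procedure for growing derivatives. Section 4 locates correlated phases, and Section 5 proves the learning theorems. The appendices prove the technical lemmas.

## 2 Notation and Preliminaries

**Notation**: Let $X=\{-1,1\}^n$ and $\chi_S(x)=\prod_{i\in S}x_i$. Write $x^i$ for $x$ with bit $i$ flipped, and $\nabla_iu(x)=u(x^i)-u(x)$. Expectations are over a distribution $D$ on $X$. For functions, $\langle u,u'\rangle=\mathbb E[u\overline{u'}]$ and $\|u\|^2=\langle u,u\rangle$. For vectors, $z\cdot w=\sum_iz_iw_i$ and $\langle z,w\rangle=z\cdot\bar w$.

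Constants $c,C>0$ depend only on $\Delta,\alpha,\lambda$ and may change between uses. As in [AFK13], we compute with exact real numbers. This includes diagonalizing matrices and sampling Gaussians.

**Locally Smooth Fields**: $D$ is *locally $\alpha$-smooth* if $D(x)/D(x^i)\le\alpha$ for all $x,i$ [AFK13]. Let $\pi_i(b|x)$ be the probability that bit $i$ equals $b$ given the other bits, and let $\mathbb E_i$ be the corresponding conditional expectation. Smoothness gives $\pi_i\ge1/(2\alpha)$.

Such a $D$ is a *$(\Delta,\alpha)$-field* if there is a graph of maximum degree $\Delta$ in which each $\pi_i$ depends only on the neighbors of $i$. Let $N[i]$ consist of $i$ and its neighbors. After adding a Hamiltonian path and increasing $\Delta$ by two, we may assume the graph is connected.

**Glauber Dynamics**: One step picks a uniform $i$ and redraws $x_i$ from $\pi_i$. Put
$$c_i(x)=\pi_i(-x_i|x),\qquad \mathcal L=\sum_ic_i\nabla_i=\sum_i(\mathbb E_i-I).$$
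One step has transition operator $I+\mathcal L/n$, and a Poisson$(nt)$ number of steps has operator $P_t=e^{t\mathcal L}$. Since $D(x)c_i(x)=D(x^i)c_i(x^i)$, the chain is reversible and
$$\mathbb E_i[c_i\nabla_iu]=0,\qquad \mathbb E[\nu\,\mathcal Lu]=-\tfrac12\sum_i\mathbb E[c_i\,\nabla_iu\,\nabla_i\nu].\tag{1}$$
Let $\mathcal E(u)=\langle-\mathcal Lu,u\rangle\le n\|u\|^2$.

**Definition 2.1.** A field is *$\beta$-weak* if there are numbers $\mu_i\in[-1,1]$ with $|\mathbb E_ix_i-\mu_i|\le\beta$ everywhere. It is *$\lambda$-mixing* if $\lambda\,\mathrm{Var}(u)\le\mathcal E(u)$ for all $u$, and
$$\mathbb E\,e^{z\cdot(x-\mathbb Ex)}\le e^{\|z\|^2/\lambda}\quad\text{for all }z\in\mathbb R^n.\tag{2}$$

Both mixing conditions are standard consequences of a modified log-Sobolev inequality with constant $\Omega(1/n)$. Chen, Liu and Vigoda [CLV21] prove that inequality for bounded-degree Ising models in the tree uniqueness regime.

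**The Learning Model**: The learner knows the graph and the $\pi_i$. It sees the states of a stationary trajectory with their labels, and may ask for an independent restart. In Theorems 1.1 and 1.2 one trajectory suffices, because a restart can be simulated by waiting polynomially many steps. This follows from path coupling in the first case and from the spectral gap in the second.

**Phases**: For $\theta\in\mathbb R^n$ let $g_\theta(x)=e^{\mathrm i\theta\cdot x}$. Call $\theta$ *$\gamma$-heavy* for $f$ if $|\mathbb E[fg_\theta]|\ge\gamma$. Throughout, $L=\ln(1/\gamma)\ge2$. Put
$$\mathrm{dist}(\theta,\theta')^2=\sum_i\sin^2(\theta_i-\theta'_i).$$
Then $\mathrm{dist}$ is half the Euclidean distance between $(e^{2\mathrm i\theta_i})_i$ and $(e^{2\mathrm i\theta_i'})_i$, so it obeys the triangle inequality. Adding $\pi$ to a coordinate of $\theta$ only changes the sign of $g_\theta$.

## 3 Growing Derivatives along a Trajectory

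Let $f:X\to\mathbb C$ satisfy $|f|\le1$. A *dictionary* $\Omega$ is a finite family of operators $J_\omega=\kappa_\omega\nabla_{i(\omega)}$. The $\kappa_\omega$ are efficiently computable real functions with
$$\sum_{\omega:\,i(\omega)=i}\kappa_\omega(x)^2\le\frac1{4\alpha}\quad\text{for all }i,x.$$
We write $J(a)=\sum_\omega a_\omega J_\omega$ and $\kappa_0=(2\alpha)^{-2}$.

A *control of cost $\Lambda$* is a continuous map $a:[0,t]\to\mathbb C^\Omega$ with $\int_0^t\|a(s)\|^2ds\le\Lambda$ and $\|a(s)\|^2\le n\Lambda$. Its *flow* is the solution of
$$u_0=f,\qquad\partial_su_s=(\mathcal L+J(a(s)))u_s.$$
Since $1/(4\alpha)\le c_i/2$, Cauchy–Schwarz gives
$$\|J(a)u\|\le\|a\|\sqrt{\mathcal E(u)}.\tag{3}$$
Hence $\partial_s\|u_s\|^2\le\|a(s)\|^2\|u_s\|^2$, and so $\|u_s\|\le e^\Lambda$.

The following procedure approximates the flows of all cheap controls at once. Let $h=t/N$, $M_0=I+h\mathcal L$ and $M_\omega=\sqrt h\,J_\omega$. Let $\mathcal H=\mathbb C^{\{0\}\cup\Omega}$. For a tensor $p\in\mathcal H^{\otimes k}$, define the derivative
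$$f_p=\sum_{\omega_1,\dots,\omega_k}p_{\omega_1\dots\omega_k}M_{\omega_k}\cdots M_{\omega_1}f.$$

> **Algorithm: Sieve**
>
> **inputs**: $\Omega$, $t$, $N$, a threshold $\tau$
>
> 1. **let** $V_0=\mathbb C$
> 2. **for** $k=1,\dots,N$
>    - estimate the form $\langle f_p,f_{p'}\rangle$ on $V_{k-1}\otimes\mathcal H$ by a Hermitian matrix, within $\tau$ in operator norm
>    - ($L_2$ Test) **let** $V_k$ be spanned by its eigenvectors of eigenvalue at least $2\tau$
>
> **output**: the orthonormal eigenbasis $\mathcal B$ of $V_N$

Each basis tensor is stored by its coordinates over the previous basis.

**Lemma 3.1.** *Let $\Lambda\ge1$ and $0<\eta\le1$. For suitable $N,1/\tau\le\mathrm{poly}(n,t,e^\Lambda,1/\eta)$, Sieve runs in time $\mathrm{poly}(n,|\Omega|,N,1/\tau,\log(1/\delta))$. With probability $1-\delta$ we have $|\mathcal B|\le1/\tau$, and for every control of cost $\Lambda$ there is a tensor $q$ with $\|q\|\le e^\Lambda$ such that:*

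*(a) $\big\|u_t-\sum_{p\in\mathcal B}\langle q,p\rangle f_p\big\|\le\eta$;*

*(b) $\|u_t\|\le\eta+2\max_{p\in\mathcal B}|\langle q,p\rangle|$.*

*For a constant control $a$, the tensor is $q=(1,\sqrt h\,a)^{\otimes N}$. Moreover:*

*(c) Given $x$ and $p\in\mathcal B$, one can sample a variable $Z_p(x)$ efficiently and without labels, such that $\mathbb E|Z_p|^2\le1$ and $\mathbb E[fZ_p]=\mathbb E[f_p]$.*

The proof is in Appendix A.

## 4 Locating Heavy Phases under Locally Smooth Fields

This section makes no assumption about mixing.

**Theorem 4.1.** *Under any $(\Delta,\alpha)$-field, one can compute a list of vectors in time $\mathrm{poly}(n/\gamma,\log(1/\delta))$. For each fixed $\gamma$-heavy $\theta$, with probability $1-\delta$, some listed $\theta'$ has $\mathrm{dist}(\theta,\theta')^2\le CL$.*

Let $\theta'$ be the current estimate of $\theta$. We relabel the trajectory by $f'=fg_{\theta'}$, and describe the error by
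$$\xi=\theta-\theta',\qquad v_i=(1-e^{2\mathrm i\xi_i})/2.$$
Then $\|v\|=\mathrm{dist}(\theta,\theta')$. We use the dictionary $J_i=\kappa_i^+\nabla_i$, where
$$\kappa_i^\pm(x)=\kappa_0\,\mathbf 1[x_i=\pm1]/\pi_i(\pm1|x).$$

We need three lemmas, proved in Appendices B and C. The first shows that a control pointing along $-\bar v$ makes the flow large.

**Lemma 4.2.** *For every $B$ there are $t_B,C_B>0$ with the following property. If $\theta$ is $\gamma$-heavy, $a$ is a constant control with $\|a\|_\infty\le B$, and $t\le t_B$, then the flow from $f'$ satisfies*
$$\ln\|u_t\|\ge-L-t\|v\|^2-2\kappa_0t\,\mathrm{Re}(a\cdot v)-C_Bt^2(\|a\|^2+\|v\|^2).$$

The second recovers part of a direction in which a polynomial is large. Let $Z$ have independent standard complex Gaussian coordinates, and let $Q_d$ be the homogeneous part of degree $d$ of a polynomial $Q$.

**Lemma 4.3.** *For every $R\ge1$ there is $c_R>0$ with the following property. Suppose $\mathbb E|Q(Z)|^2\le1$, $\|w\|^2\le RL$ and $|Q(w)|\ge e^L$. Choose $d$ uniformly from $\{1,\dots,\lceil11RL\rceil\}$, and let $y$ be the gradient of $Q_d$ at $Z$. With probability at least $e^{-L/c_R}$, we have $|w\cdot y|>c_R\|w\|\|y\|$.*

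The third shows that distant phases are nearly orthogonal.

**Lemma 4.4.** *For $t\le1$, the operator $u\mapsto P_t(g_{\theta-\theta'}P_tu)$ has norm at most $e^{-c_1t\,\mathrm{dist}(\theta,\theta')^2}$, where $c_1>0$ is a constant.*

**Refining an Estimate**: Put $\epsilon_0=\frac12(1+\sqrt{14/c_1})^{-2}$.

**Claim 4.5.** *There is a constant $C_1$ such that the following holds for $C_1L\le m\le n$. Suppose $\theta$ is $\gamma$-heavy and $\mathrm{dist}(\theta,\theta')^2\le m$. From $\theta'$ we can compute, in polynomial time, a list that with probability $1-\delta$ contains some $\theta''$ with $\mathrm{dist}(\theta,\theta'')^2\le\epsilon_0m$.*

*Proof.* Put $t=L/m$ and $B=20/(\kappa_0\epsilon_0)$. Run Sieve on $f'$ with $\Lambda=B^2L$ and $\eta=1$. For $p\in\mathcal B$ define
$$Q^p(w)=\langle(1,w/\sqrt N)^{\otimes N},p\rangle.$$
We can evaluate $Q^p$ level by level, and obtain its homogeneous parts and their gradients by interpolation.

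The coefficient of a monomial $w^{\mathbf k}$ of degree $d$ is $N^{-d/2}$ times a sum of at most $N^d/\mathbf k!$ entries of $\bar p$. Different monomials use different entries. The monomials $Z^{\mathbf k}$ are orthogonal, with $\mathbb E|Z^{\mathbf k}|^2=\mathbf k!$. So Cauchy–Schwarz gives $\mathbb E|Q^p(Z)|^2\le1$.

We maintain a vector $\hat v$ with $\|\hat v\|_\infty\le1$, initially zero. Write $r=v-\hat v$, and suppose $\epsilon_0m/4<\|r\|^2\le m$. There are two cases.

*Case 1: $\mathrm{Re}\langle v,r\rangle\ge\|r\|^2/2$.* The control $a=-B\bar r$ has cost $\Lambda$ and $\|a\|_\infty\le2B$. Take $C_1$ large enough that $t\le t_{2B}$ and $C_{2B}t(B^2+1)\le1$. Lemma 4.2 gives
$$\ln\|u_t\|\ge-L-L+5L-L=2L.$$
By Lemma 3.1(b), some $p\in\mathcal B$ has $|Q^p(\sqrt t\,a)|\ge e^L$. Choose $p$ uniformly and apply Lemma 4.3. With probability $1/\mathrm{poly}(n/\gamma)$, we obtain $y$ with $|\langle y,r\rangle|>c\|y\|\|r\|$.

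*Case 2: $\mathrm{Re}\langle v,r\rangle<\|r\|^2/2$.* Then $|\langle\hat v,r\rangle|>\|r\|^2/2$, while $\|\hat v\|\le2\sqrt m$. So $y=\hat v$ satisfies $|\langle y,r\rangle|>c\|y\|\|r\|$.

One step of the algorithm guesses the case and generates $y$. It normalizes $y$, if nonzero, and multiplies it by a random element of $\{\pm1,\pm\mathrm i\}$. With inverse polynomial probability, $\mathrm{Re}\langle y,r\rangle\ge c_2\sqrt m$ for a constant $c_2>0$. The step then adds $c_2\sqrt m\,y$ to $\hat v$ and projects each coordinate to the unit disc.

A successful step lowers $\|r\|^2$ by at least $c_2^2m$. So with inverse polynomial probability, some iterate of a run of $\lceil c_2^{-2}\rceil$ steps has $\|r\|^2\le\epsilon_0m/4$. Make polynomially many runs and keep all iterates.

For each iterate, let $e^{2\mathrm i\hat\xi_i}$ be a unit complex number nearest to $1-2\hat v_i$. It is within $4|r_i|$ of $e^{2\mathrm i\xi_i}$. Hence $\theta''=\theta'+\hat\xi$ satisfies $\mathrm{dist}(\theta,\theta'')\le2\|r\|$. ∎

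**Pruning the List**: Each refinement multiplies the list size, so we must discard candidates between rounds.

> **Algorithm: Locating Heavy Phases**
>
> 1. **let** $m=n$, and let the list be $\{0\}$
> 2. **while** $m\ge C_1L$
>    - replace each entry by its list from Claim 4.5
>    - **let** $t=L/(\epsilon_0m)$, and estimate each score $\|P_t(fg_{\theta''})\|^2$ within $\gamma^6/4$
>    - discard entries whose estimate is below $3\gamma^6/4$
>    - keep a maximal sublist with pairwise squared distances at least $14\epsilon_0m/c_1$
>    - **let** $m=m/2$

*Proof of Theorem 4.1.* A score is the correlation of the relabeled values at two states a time $2t$ apart, so it can be estimated by sampling.

We claim that some entry is always within $\sqrt m$ of $\theta$. This holds initially. After refinement, some entry is within $\sqrt{\epsilon_0m}$. For large $C_1$, Lemma 4.2 with $a=0$ shows that its score is at least $\gamma^6$, so it passes the test. By maximality, some kept entry is within
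$$(1+\sqrt{14/c_1})\sqrt{\epsilon_0m}=\sqrt{m/2}$$
of $\theta$.

To bound the size, let $\theta^1,\dots,\theta^K$ be the kept entries. Put $T_ku=P_t(g_{\theta^k}u)$ and $b=\gamma^6/2$. Then $\|T_kf\|^2\ge b$. For $k\ne l$, Lemma 4.4 gives $\|T_kT_l^*\|\le\gamma^{14}\le b^2/2$. Therefore
$$K^2b^2\le\Big\|\sum_kT_k^*T_kf\Big\|^2\le K+K^2b^2/2,$$
and $K\le8\gamma^{-12}$. There are $O(\log n)$ rounds, and a union bound over all calls finishes the proof. ∎

## 5 Learning Threshold Circuits under Rapidly Mixing Fields

An estimate within $\sqrt{CL}$ of a heavy phase need not be correlated with $f$. We now use mixing to obtain a function that is.

**Theorem 5.1.** *Put $\mathcal T=n/\gamma$ for a $\beta_0$-weak field, and $\mathcal T=n\gamma^{-\log_2L}$ for a $\lambda$-mixing field. Suppose $f:X\to[-1,1]$ has a $\gamma$-heavy phase. In time $\mathrm{poly}(\mathcal T,\log(1/\delta))$ we can find, with probability $1-\delta$, a function $\psi:X\to[-1,1]$ with $\mathbb E[f\psi]\ge1/\mathrm{poly}(\mathcal T)$. It can be evaluated in time $\mathrm{poly}(\mathcal T)$.*

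For weak fields, put $y_i=(x_i-\mu_i)/3$ and $y_S=\prod_{i\in S}y_i$. Let $\mathrm{st}(S)$ be the least number of edges in a connected subgraph containing $S$, and let $K=2\Delta$. Appendix B proves the following.

**Lemma 5.2.** *There is $0<\beta_0(\Delta)<1/\Delta$ such that every $\beta_0$-weak field satisfies (2) for a constant $\lambda$. Moreover, let $z\in\mathbb C^n$ have $\|z\|_\infty\le\beta_0/4$. Then $\nu_s=P_se^{z\cdot(x-\mathbb Ex)}$ has no zeros, and:*

*(a) The expansions $c_i\nabla_i\nu_s/\nu_s=\sum_SA_{i,S}(s)y_S$ satisfy*
$$\sum_i\Big(\sum_S|A_{i,S}(s)|K^{\mathrm{st}(S\cup\{i\})}\Big)^2\le C\|z\|^2e^{-s}.$$

*(b) If $ne^{-s/2}\le1$, then $\|\nu_s-\mathbb E\nu_s\|\le2ne^{-s/2}\|\nu_0\|$.*

*Proof of Theorem 5.1.* We process every entry $\theta'$ of the list from Theorem 4.1, and analyze a good one. Reducing $\xi$ modulo $\pi$, we have
$$|\mathbb E[f'g_\xi]|\ge\gamma,\qquad\|\xi\|_\infty\le\pi/2,\qquad\|\xi\|^2\le CL.$$

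*Shrinking the phase.* The entire function $F(\zeta)=\mathbb E[f'e^{\mathrm i\zeta\xi\cdot(x-\mathbb Ex)}]$ has $|F(1)|\ge\gamma$. By (2), $|F|\le e^{CL}$ on $|\zeta|=2$. For $0<\rho<1$, Hadamard's three-circles theorem gives $\zeta$ with $|\zeta|=\rho$ and
$$|F(\zeta)|\ge\gamma_1:=\gamma^{C\log_2(2/\rho)}.$$
Put $z=\mathrm i\zeta\xi$ and $\nu_0=e^{z\cdot(x-\mathbb Ex)}$. Then $|\mathbb E[f'\nu_0]|\ge\gamma_1$ and $\|\nu_0\|\le e^{CL}$.

We will exhibit a control of cost $\Lambda=O(\log(1/\gamma_1))$ whose flow from $f'$ satisfies
$$|\mathbb Eu_T|\ge\gamma_1/(2\|\nu_0\|).\tag{4}$$
The dictionary, $\Lambda$ and $T=O(\log(n/\gamma_1))$ will not depend on $z$.

*Mixing fields.* Use the dictionary $J_i=\kappa_0\mathbf 1[x_i=1]c_i\nabla_i$ and the constant control $a_i=(e^{-2z_i}-1)/\kappa_0$. Take $\rho=c/\sqrt L$ small enough that $\|a\|^2\le\min(1,\lambda/2)$.

The operator $\mathcal L+J(a)$ equals $\sum_ic_i'\nabla_i$, where $c_i'=c_i(1+\kappa_0a_i\mathbf 1[x_i=1])$. The product $D\nu_0c_i'$ is unchanged by flipping bit $i$. So $\mathbb E[\nu_0u_s]$ is constant in $s$. By (3),
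$$\partial_s\mathrm{Var}(u_s)\le-2\mathcal E(u_s)+2\|a\|\sqrt{\mathcal E(u_s)\mathrm{Var}(u_s)}\le-\tfrac\lambda2\mathrm{Var}(u_s).$$
Thus $|\mathbb E[\nu_0f']-\mathbb E\nu_0\,\mathbb Eu_T|\le\|\nu_0\|e^{-\lambda T/4}$. This gives (4) with $T=O(\log(1/\gamma_1))$.

*Weak fields.* Here we take the constant $\rho=\beta_0/7$, so that Lemma 5.2 applies. Use the dictionary
$$J_{i,S}=\kappa_0K^{-\mathrm{st}(S\cup\{i\})}y_S\nabla_i,\qquad\mathrm{st}(S\cup\{i\})\le k_0.$$
A tree through $i$ with $k$ edges is traced by a walk of length $2k$. So at most $2(2\Delta^2)^k$ sets have $\mathrm{st}(S\cup\{i\})=k$. The squared multipliers at $i$ therefore sum to at most $4\kappa_0^2\le1/(4\alpha)$, and the dictionary has size $n2^{O(k_0)}$.

Put $a_{i,S}(s)=A_{i,S}(s)K^{\mathrm{st}(S\cup\{i\})}/\kappa_0$. By Lemma 5.2(a), this control has cost $\Lambda=O(L)$ for every $T$.

Without the cutoff $k_0$, we would have $J(a(s))=\sum_ic_i(\nabla_i\nu_s/\nu_s)\nabla_i$. Then (1) would give
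$$\partial_s\mathbb E[\nu_su_s]=2\mathbb E[\nu_s\mathcal Lu_s]+\sum_i\mathbb E[c_i\nabla_i\nu_s\nabla_iu_s]=0.$$
Local smoothness gives $\|\nabla_i\|\le1+\sqrt\alpha$. So by Lemma 5.2(a), the omitted terms have operator norm at most $C\sqrt n\|z\|K^{-k_0}e^{-s/2}$. The total change in $\mathbb E[\nu_su_s]$ is therefore at most
$$C\sqrt n\,\|z\|\,K^{-k_0}e^\Lambda\|\nu_0\|\le\gamma_1/4$$
for some $k_0=O(\log(n/\gamma))$. By Lemma 5.2(b), replacing $\nu_T$ by $\mathbb E\nu_T=\mathbb E\nu_0$ costs at most $\gamma_1/4$ more, for some $T=O(\log(n/\gamma))$. This proves (4).

*Extracting a hypothesis.* In both cases $1/\gamma_1$ and $e^\Lambda$ are $\mathrm{poly}(\mathcal T)$. Run Sieve on $f'$ with $t=T$, and with $\eta=1/\mathrm{poly}(\mathcal T)$ at most half the bound in (4). By Lemma 3.1(a) and (c), some $p\in\mathcal B$ has
$$|\mathbb E[fg_{\theta'}Z_p]|\ge4\gamma_2,\qquad\gamma_2=1/\mathrm{poly}(\mathcal T).$$
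Up to sign, the real or imaginary part of $g_{\theta'}Z_p$ has correlation at least $2\gamma_2$ with $f$. Clipping it to $[-1/\gamma_2,1/\gamma_2]$ loses at most $\gamma_2$, since its second moment is at most one.

Rescaling gives a randomized function with values in $[-1,1]$ and correlation at least $\gamma_2^2$. A random setting of its internal randomness retains correlation $\gamma_2^2/2$ with probability at least $\gamma_2^2/2$. Try all these choices with polynomially many settings, and select the best on fresh examples. ∎

**From Weak to Strong Learning**: Let $\|b\|_{\rm ph}$ be the least sum of absolute coefficients in an expansion of $b$ into phases. A parity has norm one: take $\theta_i=\pi/2$ on its variables and zero elsewhere. A $W$-leaf decision tree has norm at most $W$ [KM93].

A halfspace has norm $O(n\log n)$. Indeed, it has integer weights $w$ and an integer threshold of size $2^{O(n\log n)}$ [Mur71]. It therefore tests whether $w\cdot x$ lies in an interval of $\mathbb Z_q$, for some $q=2^{O(n\log n)}$. The indicator of an interval has Fourier $\ell_1$ norm $O(\log q)$.

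*Proof of Theorems 1.1 and 1.2.* Let $2\sigma\le\gamma$, where $\sigma$ is at most the correlation guaranteed by Theorem 5.1 for parameter $\gamma/2$. Start with $H=0$.

In each round, run Theorem 5.1 on $(f-H)/2$. Estimate $\mathbb E[(f-H)\psi]$ within $\sigma/2$, both for its output and for $\psi=\pm\mathrm{sign}H$. If some estimate is at least $3\sigma/2$, replace $H$ by $H+\sigma\psi$ clipped to $[-1,1]$. Otherwise stop.

Each update lowers $\mathbb E(f-H)^2$ by at least $\sigma^2$, so there are at most $\sigma^{-2}$ updates. Their evaluation costs add. At the end,
$$|\mathbb E[(f-H)b]|\le\gamma\|b\|_{\rm ph}\ \text{ for all }b,\qquad|\mathbb E[(f-H)\,\mathrm{sign}H]|\le\gamma.$$

Suppose $f=\mathrm{sign}(b)$ with $b=\sum_jw_jb_j$. Then $fb\ge1$ and $f-H=f|f-H|$, so
$$\Pr[\mathrm{sign}H\ne f]\le\mathbb E|f-H|\le\mathbb E[(f-H)b]\le O(\gamma Wn\log n).$$
For arbitrary Boolean $f$ and $b$,
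$$\mathbb E[f\,\mathrm{sign}H]\ge\mathbb E|H|-\gamma\ge\mathbb E[Hb]-\gamma\ge\mathbb E[fb]-\gamma(1+\|b\|_{\rm ph}).$$
Take $\gamma=c\epsilon/(Wn\log(2n))$ and output $\mathrm{sign}H$. ∎

*Proof of Theorem 1.3.* Round each $\theta'$ from Theorem 4.1 to $S'=\{i:\sin^2\theta'_i>1/2\}$. Each coordinate where $S'$ differs from $S$ contributes at least $1/2$ to the squared distance, which proves the first statement.

Searching the Hamming balls around the listed sets finds a correlated parity in time $n^{O(L)}$. Use this weak learner in the preceding proof, with $\gamma=c\epsilon/W$. ∎

## 6 Conclusions and Future Work

Growing derivatives under an $L_2$ test needs neither chosen queries nor independent bits, once the objects being grown are subspaces.

Our constant $\beta_0$ is well below the uniqueness threshold, and between the two we obtain only $n^{O(\log\log n)}$ time. Does polynomial time hold for all mixing fields? It would also be interesting to allow unbounded degree, or to handle locally smooth distributions whose conditional probabilities cannot be computed.

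## A Analysis of the Sieve

*Proof of Lemma 3.1.*

**One step**: Take $h\le1/(2n)$. Then $M_0$ is the reversible chain that makes a Glauber step with probability $hn$ and otherwise waits. The learner can simulate it from the trajectory. We have $M_0(x,x)\ge1/2$ and $M_0(x,x^i)=hc_i(x)$.

For a transition $x\to x'$, put $z_0=1$ and, with $i=i(\omega)$,
$$z_\omega(x,x')=\sqrt h\,\kappa_\omega(x)\left(\frac{\mathbf 1[x'=x^i]}{M_0(x,x^i)}-\frac{\mathbf 1[x'=x]}{M_0(x,x)}\right).$$
Then $\mathbb E_{x'}[z_\omega u(x')]=M_\omega u(x)$. Local smoothness gives
$$\sum_{\omega\in\Omega}|M_\omega u(x)|^2\le\sum_iM_0(x,x)M_0(x,x^i)|\nabla_iu(x)|^2\le\mathrm{Var}_{x'}(u(x')).$$
Adding the term $\omega=0$ gives the Bessel inequality
$$\sum_{\omega\in\{0\}\cup\Omega}|\mathbb E_{x'}[z_\omega u(x')]|^2\le\mathbb E_{x'}|u(x')|^2.\tag{5}$$
Averaging over $x$ gives $\sum_\omega\|M_\omega u\|^2\le\|u\|^2$. This has two consequences:

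- For $b\in\mathcal H$, the operator $M(b)=\sum_\omega b_\omega M_\omega$ has norm at most $\|b\|$.
- Any orthonormal family in $\mathcal H^{\otimes k}$ satisfies $\sum_p\|f_p\|^2\le1$.

**Estimation**: For a path $Y_0,\dots,Y_k$ of $M_0$, let
$$Z_p=\sum p_{\omega_1\dots\omega_k}z_{\omega_k}(Y_0,Y_1)\cdots z_{\omega_1}(Y_{k-1},Y_k).$$
Then $\mathbb E[Z_pf(Y_k)\mid Y_0]=f_p(Y_0)$. Applying (5) at each step extends it to functions of the whole path. By duality, $\mathbb E[|Z_p|^2\mid Y_0]\le\|p\|^2$.

The two halves of a stationary path of length $2k$, read outward from the middle, are independent paths given the middle state. Multiply $Z_pf(Y_k)$ from one half by the conjugate of $Z_{p'}f(Y_k)$ from the other. For unit $p,p'$, this estimates $\langle f_p,f_{p'}\rangle$ without bias and with second moment at most one. Median-of-means estimation therefore implements Sieve. The values $Z_p$ are computed level by level from the stored coordinates.

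For (c), simulate $N$ steps from $x$ and read the path backward, so that $Y_N=x$.

**Size**: Each kept eigenvector has $\|f_p\|^2\ge\tau$, so $\dim V_k\le1/\tau$. Each vector $r$ in the discarded subspace has $\|f_r\|^2\le3\tau\|r\|^2$.

**Approximation**: Let $a_k$ be the average of the control over $[(k-1)h,kh]$. Put $q_k=(1,\sqrt h\,a_k)$ and $q=q_1\otimes\dots\otimes q_N$. Then $\|q\|^2\le e^\Lambda$.

By (3), the generator of the flow has norm at most $B=n+n\sqrt\Lambda$. If $hB\le1$, its propagator over the $k$th interval is within $h^2B^2$ of $M(q_k)$. Since $\|M(q_k)\|\le\|q_k\|$ and $\|q_k\|\ge1$,
$$\|u_t-f_q\|\le\|q\|\big((1+h^2B^2)^N-1\big)\le\eta/2$$
for polynomially large $N$.

Let $q^{(0)}=1$. Let $q^{(k)}$ be the projection of $q^{(k-1)}\otimes q_k$ on $V_k$, and let $r_k$ be the discarded part. Since $V_k\subseteq V_{k-1}\otimes\mathcal H$, the tensor $q^{(N)}$ is the projection of $q$ on $V_N$. Also
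$$f_q-f_{q^{(N)}}=\sum_kM(q_N)\cdots M(q_{k+1})f_{r_k}.$$
This has norm at most $N\sqrt{3\tau}\|q\|$, which is at most $\eta/2$ for inverse polynomial $\tau$. That proves (a).

Finally, let $\ell_p$ be the estimated eigenvalue of $p\in\mathcal B$. Then $\ell_p+\tau\le3\|f_p\|^2$, so
$$\|f_{q^{(N)}}\|^2\le\sum_p(\ell_p+\tau)|\langle q,p\rangle|^2\le3\max_p|\langle q,p\rangle|^2.$$
This proves (b). ∎

## B Local Expansions

Both lemmas in this appendix follow the logarithm of an evolving function. For Lemma 4.2 take $\mu_i=0$.

Write $u=\sum_S\hat u(S)y_S$ and $\partial_iu=\sum_{S\ni i}\hat u(S)y_{S\setminus\{i\}}$, so that $\nabla_iu=-\frac23x_i\partial_iu$. For $1\le R\le2$ put
$$|u|_i=\sum_S|\hat u(S)|R^{|S|}K^{\mathrm{st}(S\cup\{i\})}.$$
Let $|u|_{ij}$ be the same sum restricted to sets containing $j$.

Since $y_i^2=(1-\mu_i^2)/9-\frac23\mu_iy_i$, the product $y_Sy_{S'}$ expands into monomials on subsets of $S\cup S'$, with absolute coefficients summing to at most one. It follows that
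$$|uu'|_i\le|u|_i|u'|_i,\qquad|uu'|_{ij}\le|u|_{ij}|u'|_i+|u|_i|u'|_{ij}.\tag{6}$$
Always $|\hat u(S)|\le3^{|S|}\|u\|_\infty$. So if $u$ depends only on $N[i]$, then $|u|_i\le C_0\|u\|_\infty$, where $C_0=(1+6K)^{\Delta+1}$.

For a function $U$, define
$$d_j(U)=\sum_{S\ni j}|\hat U(S)|R^{|S|}K^{\mathrm{st}(S)}.$$
Let $e_j(U)$ be the same sum with an extra factor $|S|$. Writing $d_j,e_j$ for these, we have
$$\|\nabla_iU\|_\infty\le d_i,\qquad|\partial_iU|_i\le d_i,\qquad\sum_i|\partial_iU|_{ij}\le e_j,\qquad d_j\le e_j.$$

**Lemma B.1.** *Let $F=\sum_i\sum_{k\ge0}F_{ik}(\partial_iU)^k$, where $F_{ik}$ depends only on $N[i]$. Let $\Phi_i$ be a power series whose $k$th coefficient is at least $|F_{ik}|_i$. Then*
$$d_j(F)\le\sum_{i\in N[j]}\Phi_i(d_i)+e_j\max_i\Phi_i'(d_i).$$

*Proof.* We have $d_j(F)\le\sum_{i,k}|F_{ik}(\partial_iU)^k|_{ij}$. By (6), each term is at most
$$|F_{ik}|_{ij}d_i^k+k|F_{ik}|_id_i^{k-1}|\partial_iU|_{ij}.$$
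The first part vanishes unless $i\in N[j]$. Now sum over $i$ and $k$. ∎

Time derivatives of $d_j$ below are right derivatives.

*Proof of Lemma 4.2.* Under the pairing $\mathbb E[u\nu]$, the transpose of $J_i$ is
$$J_i^{\sf T}\nu(x)=\kappa_i^-(x)\nu(x^i)-\kappa_i^+(x)\nu(x).$$
Let $\nu_0=g_\xi$ and $\partial_s\nu_s=-(\mathcal L+\sum_ia_iJ_i^{\sf T})\nu_s$. Then $\mathbb E[u_s\nu_s]$ is constant, so $\|u_t\|\ge\gamma/\|\nu_t\|$. It remains to bound $\|\nu_t\|$.

We have $\nu_s=g_\xi e^{U_s}$ as long as the following equation has a solution:
$$U_0=0,\qquad\partial_sU=\sum_iF_i,\qquad F_i=c_i+a_i\kappa_i^+-(c_i+a_i\kappa_i^-)e^{-2\mathrm i\xi_ix_i}e^{\nabla_iU}.$$
Put $b_i=|a_i|+|v_i|$. The value $F_{i0}$ of $F_i$ at $U=0$ is bounded by $2b_i$. So Lemma B.1 applies with
$$\Phi_i(z)=2C_0b_i+C_0(1+B)(e^z-1).$$

While $\|d\|_\infty\le1$, we have $\Phi_i(d_i)\le C'(b_i+d_i)$ and $\Phi_i'(d_i)\le C'$, where $C'$ depends on $B$. Let the weight vary in time as $R=2e^{-C's}$. This contributes $-C'e_j$ to $\partial_sd_j$, and leaves
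$$\partial_sd_j\le C'\sum_{i\in N[j]}(b_i+d_i).$$
By Grönwall's inequality, $\|d(s)\|_p\le(e^{C'(\Delta+1)s}-1)\|b\|_p$ for $p\in\{2,\infty\}$. Choose $t_B$ so that $R\ge1$ and this bound keeps $\|d\|_\infty\le1/2$. The solution then exists up to time $t_B$, with $\|d(s)\|_2=O_B(s\|b\|_2)$.

Direct computation gives
$$\mathbb E_iF_{i0}=4\pi_i(1|x)\pi_i(-1|x)|v_i|^2+2\kappa_0a_iv_i.$$
Also $F_i-F_{i0}=-c_i\nabla_iU+O(b_id_i+d_i^2)$, and the first term has conditional mean zero by (1).

Next, $\|F_i\|_\infty=O(b_i+d_i)$, and the weight $|\nu_s|^2=e^{2\mathrm{Re}U}$ changes by a factor $1+O(d_i)$ when bit $i$ flips. Therefore
$$\mathbb E_i[|\nu_s|^2\,\mathrm{Re}F_i]\le\big(|v_i|^2+2\kappa_0\mathrm{Re}(a_iv_i)+O(b_id_i+d_i^2)\big)\,\mathbb E_i|\nu_s|^2.$$
Taking expectations and summing over $i$ yields
$$\partial_s\ln\|\nu_s\|\le\|v\|^2+2\kappa_0\mathrm{Re}(a\cdot v)+O_B(s\|b\|_2^2).$$
Integrate from $\|\nu_0\|=1$. ∎

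*Proof of Lemma 5.2.* Fix $R=1$. Write $\nu_s=e^{U_s}$, where $U_0=z\cdot(x-\mathbb Ex)$ and
$$\partial_sU=\sum_ic_i(e^{\nabla_iU}-1)=-\sum_iy_i\partial_iU+F.$$
Here $F$ has the form in Lemma B.1, with
$$F_{i0}=0,\qquad F_{i1}=(\mathbb E_ix_i-\mu_i)/3,\qquad F_{ik}=c_i(-2x_i/3)^k/k!\quad(k\ge2).$$
Take $\Phi_i(z)=C_0(\beta_0z+e^z-1-z)$ and $\beta_0=1/(6C_0(\Delta+2))$.

The term $-\sum_iy_i\partial_iU$ damps $\hat U(S)$ at rate $|S|$. So, while $\|d\|_\infty\le\beta_0$,
$$\partial_sd_j\le-(1-3C_0\beta_0)e_j+3C_0\beta_0\sum_{i\in N[j]}d_i.$$
Since $e_j\ge d_j$ and $d_j(0)=3|z_j|$, this gives
$$\|d(s)\|_p\le3\|z\|_pe^{-s/2},\qquad p\in\{2,\infty\}.$$
In particular, the condition $\|d\|_\infty\le\beta_0$ persists, and the solution exists for all time.

By (6), $|c_i(e^{\nabla_iU}-1)|_i\le C_0(e^{d_i}-1)$, which proves (a). Any two values of $U_s$ differ by at most $\sum_id_i\le ne^{-s/2}$. Together with $\|\nu_s\|\le\|\nu_0\|$, this proves (b).

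It remains to prove (2). For real $z$ with $\|z\|_\infty\le\beta_0/4$, equation (1) gives $\partial_s\mathbb EU_s\le\|d(s)\|_2^2$. We have $\mathbb EU_0=0$ and $U_s\to\ln\mathbb Ee^{U_0}$, so $\ln\mathbb Ee^{U_0}\le9\|z\|^2$. For general real $z$, the coordinates larger than $\beta_0/4$ in absolute value contribute at most $8\|z\|^2/\beta_0$ to the exponent, pointwise. ∎

## C Rounding and Separation

*Proof of Lemma 4.3.* By unitary invariance, assume $w=(\|w\|,0,\dots,0)$. Let $b_{d,k}$ be the squared Gaussian $L_2$ norm of the part of $Q_d$ that has degree $k$ in the first variable. These numbers sum to at most one, and
$$|Q_d(w)|^2=b_{d,d}\|w\|^{2d}/d!.$$

For $d>11RL$ this is at most $4^{-d}$. If $b_{d,d}\le(2R)^{-d}$ for all other $d$, then Cauchy–Schwarz gives
$$|Q(w)|\le1+\sum_d\frac{(L/2)^{d/2}}{\sqrt{d!}}\le1+\sqrt2e^{L/2}<e^L,$$
a contradiction. So some $1\le d\le11RL$ has $b_{d,d}>(2R)^{-d}$. Condition on choosing this $d$.

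Put $s=(2R)^2$, $Z'=(\sqrt sZ_1,Z_2,\dots,Z_n)$ and $\Sigma=\sum_kb_{d,k}s^k$. The terms with $k<d/2$ sum to at most $s^{d/2}<b_{d,d}s^d$. Hence the terms with $k\ge d/2$ make up at least half of $\Sigma$.

Let $y'$ be the gradient of $Q_d$ at $Z'$. Orthogonality of monomials gives
$$\mathbb E|y_1'|^2=\sum_kk\,b_{d,k}s^{k-1}\ge\frac{d\Sigma}{4s},\qquad\mathbb E\|y'\|^2\le d\Sigma.$$
Thus $Y=|y'_1|^2-\|y'\|^2/(8s)$ satisfies $Y\le|y_1'|^2$ and $\mathbb EY\ge\frac12\mathbb E|y_1'|^2$. Gaussian hypercontractivity [O'D14] gives $\mathbb E|y_1'|^4\le9^d(\mathbb E|y_1'|^2)^2$. By Cauchy–Schwarz, $\Pr[Y>0]\ge9^{-d}/4$.

Put $A=s\ln(8\cdot9^d)$. The event $|Z_1'|^2>A$ has probability $9^{-d}/8$. Outside it, the density of $Z$ is at least $e^{-A}$ times that of $Z'$. So the gradient at $Z$ satisfies $|y_1|^2>\|y\|^2/(8s)$ with probability at least $e^{-A}9^{-d}/8=e^{-O_R(L)}$. ∎

*Proof of Lemma 4.4.* Write $\xi=\theta-\theta'$.

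First consider one bit with probabilities $\pi_\pm\ge1/(2\alpha)$. Let $k=e^{-t}I+(1-e^{-t})\mathbb E$ and $g=e^{\mathrm i\xi_ix}$. For a unit vector $u$, put $w=ku$ and $\sigma=1-e^{-2t}$. Then
$$\|kgku\|^2=1-\sigma\mathrm{Var}(u)-\sigma\mathrm{Var}(gw)\le1-\sigma\big(\mathrm{Var}(w)+\mathrm{Var}(gw)\big).$$
The sum of variances is
$$\pi_+\pi_-\big(|w(1)-w(-1)|^2+|e^{2\mathrm i\xi_i}w(1)-w(-1)|^2\big)\ge2\pi_+\pi_-\sin^2\xi_i\,\|w\|_\infty^2.$$
Since $\|w\|_\infty\ge\|kgku\|$, we obtain
$$\|kgk\|\le1-ct\sin^2\xi_i.\tag{7}$$

Now color the graph with $\Delta^2+1$ colors, so that sites within distance two get different colors. Some color class $I$ carries a $1/(\Delta^2+1)$ fraction of $\sum_i\sin^2\xi_i$.

Run the stationary dynamics $(X_s)$ on $[-t,t]$, updating each site at the rings of its own rate-one Poisson clock. For unit vectors $u,u'$, we must bound
$$\mathbb E\big[\overline{u'(X_{-t})}\,g_\xi(X_0)\,u(X_t)\big].$$

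Condition on the clocks outside $I$. Both endpoints still have law $D$. Let $I'\subseteq I$ consist of the sites none of whose neighbors ring. Condition further on the paths of all sites outside $I'$.

The sites of $I'$ have fixed neighbors, and no update reads their values. They therefore evolve as independent stationary two-state chains of the kind in (7). Apply (7) to their tensor product, and average over the outside paths using Cauchy–Schwarz. Given the clocks, this bounds the expectation in absolute value by $\prod_{i\in I'}(1-ct\sin^2\xi_i)$.

The sites of $I$ have disjoint neighborhoods, so each lies in $I'$ independently, with probability at least $e^{-2\Delta}$. Averaging over the clocks gives the bound $\exp(-ce^{-2\Delta}t\sum_{i\in I}\sin^2\xi_i)$, as required. ∎
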